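# A Short Proof of the Convergence Rate for Conditional Minimum Volume Predictive Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polonik and Yao (2000) gave the rate of convergence for a kernel estimator of a conditional minimum volume predictor. Their setting is a smooth, geometrically strong mixing process, and a class of sets which has polynomial bracketing entropy and contains the target level set. We derive this rate from one comparison of volumes and one weighted bound for the empirical process. No Bahadur–Kiefer approximation, consistency step or iteration is used. The original statement needs two corrections, and we give a counterexample for each. A regularity condition on the volume function, which the original proof uses in a stronger form, has to be included. For entropy exponents $\gamma\ge 1/5$, the stated $o_P$ has to read $O_P$. For $0<\gamma<1/5$ our proof removes a factor $n^\eta$ from the rate.

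**Keywords:** Bracketing entropy, excess mass, level set, minimum volume predictor, Nadaraya–Watson estimator, strong mixing.

## 1 Introduction

The predictive distribution of a nonlinear time series is often skewed or has several modes. An interval between two quantiles may then be much larger than its coverage requires. A natural replacement is the smallest set in a prescribed class which has the required conditional probability, called the *minimum volume predictor* (MV-predictor). Hyndman (1995) used such regions with parametric models, and Polonik and Yao (2000), henceforth PY, developed the nonparametric theory. Their central result, Theorem 3.2, gives the rate at which the estimated region approaches the true one. (Our numbering and statements of PY's results follow their manuscript version.)

PY's proof follows Polonik (1997) and has four parts. A basic inequality is taken from that paper. One of its remainder terms is bounded by a modulus of continuity for the conditional empirical process, and another by a generalized Bahadur–Kiefer approximation; both tools are developed in Polonik and Yao (2002). Since the tools need a rate as input, the argument is then iterated.

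We know of no other proof in this generality. Seo and Otsu (2018) obtained cube root asymptotics for local M-estimators, including predictive intervals, with finite-dimensional parameters and absolutely regular data. Scott and Nowak (2006) and Berthet and Einmahl (2022) studied unconditional minimum volume sets for independent data.

Our proof starts from a simple observation. Near the target, the empirical coverage constraint agrees, up to a small error, with the true constraint at a random level $\alpha+\tau$. We compare the estimator with a nearly optimal set at that level. The term $\tau$ cancels, leaving a linear inequality for the estimation error. The stochastic input is a single weighted bound, which we prove in full. Its chaining runs only from the target accuracy $\delta$ down to $\delta^2$, so it needs no truncation, and a crude blocking argument handles the dependence. We quote only Bernstein's inequality for independent variables and the covariance inequality for strong mixing.

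Several ingredients are borrowed. The excess mass identity (5.1) and the inequality (5.2) are those used by Polonik (1995, 1997). Weighted bounds like Lemma 6.2 appear in Kim and Pollard (1990, Lemma 4.1), van de Geer (2000) and Seo and Otsu (2018, Lemma 1). Blocking and chaining with brackets are classical; see Doukhan, Massart and Rio (1995). Moment inequalities with a better dependence on the order than Lemma 6.1 follow from Merlevède, Peligrad and Rio (2009); see Dedecker, Kroll, Merlevède and Wendler (2026). We do not need them.

We fix the notation in §2. In §3 we state the results, together with the two corrections to PY's statement, and §4 shows that the statement fails if either correction is omitted. The Appendix contains the main argument, and the Addendum proves the two lemmas on which it rests.

## 2 Methodology

Let $\{(X_t,Y_t)\}$ be a strictly stationary process in $\mathbf R^d\times\mathbf R^{d'}$. Write $f$ for the density of $X_t$, and $F(\cdot|u)$ and $g(\cdot|u)$ for the conditional distribution and density of $Y_t$ given $X_t=u$. Fix $\alpha\in(0,1)$ and a point $x$ with $f(x)>0$. We abbreviate $F=F(\cdot|x)$ and $g=g(\cdot|x)$.

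### 2.1 Minimum volume predictive region

For a class $\mathcal C$ of measurable subsets of $\mathbf R^{d'}$, the *volume function* is
$$\mu_{\mathcal C}(\beta)=\inf\{\mathrm{Leb}(C): C\in\mathcal C,\ F(C)\ge\beta\}.$$
An MV-predictor at level $\alpha$ is a set attaining $\mu_{\mathcal C}(\alpha)$. Let $\Gamma(s)=\{g\ge s\}$. As in PY, $g\in\mathcal M_{\mathcal C}(\alpha)$ means that for some $\lambda=\lambda_\alpha>0$,
$$\Gamma:=\Gamma(\lambda)\in\mathcal C\quad\text{and}\quad F(\Gamma)=\alpha .$$
Then $\Gamma$ is an MV-predictor. Errors are measured by $d_F(A,B)=F(A\triangle B)$.

### 2.2 Estimation

Let $K\ge0$ be a kernel with $\int K>0$, and let $h=h_n$ be a bandwidth. Put $k_t=K((X_t-x)/h)$ and $N=nh^d$. The Nadaraya–Watson estimator of $F$ and the estimated MV-predictor are
$$\widehat F_n(C)=\frac{\sum_{t=1}^n k_tI_{\{Y_t\in C\}}}{\sum_{t=1}^n k_t},\qquad 
\widehat M\in\operatorname*{argmin}_{C\in\mathcal C}\{\mathrm{Leb}(C):\widehat F_n(C)\ge\alpha\}.$$
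We call $C$ *feasible* if $\widehat F_n(C)\ge\alpha$. Like PY, we take for granted that a measurable minimizer exists, at least with probability tending to one.

It is convenient to remove the random denominator. Define
$$Q_n(A)=\frac1{nEk_1}\sum_{t=1}^nk_tI_{\{Y_t\in A\}},\qquad Q(A)=EQ_n(A),\qquad G=Q_n-Q .$$
Then $Q$ is a probability measure, namely a mixture of the $F(\cdot|u)$. Whenever $\sum k_t>0$,
$$C\text{ is feasible}\iff Q_n(C)\ge\alpha_n:=\alpha\,Q_n(\mathbf R^{d'}).\tag{2.1}$$

## 3 Theoretical properties

The letter $c$ denotes a positive constant whose value may change. We write $v\lesssim w$ for $v\le cw$, and $v\asymp w$ when this holds in both directions. Let $C_{2,d}(b)$ be the class of functions on $\mathbf R^d$ which, along with their second order partial derivatives, are bounded by $b$. The following conditions are those of PY, less a tail condition on $K$ that we do not use.

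(A1) $K$ is bounded and $K(-v)=K(v)$.

(A2) $f\in C_{2,d}(b)$.

(A3) $g(\cdot|u)\in C_{2,d'}(b)$ for all $u$, and $F(C|\cdot)\in C_{2,d}(b)$ for all $C\in\mathcal C$.

(A4) $\int\|v\|^2K(v)\,dv<\infty$.

(A5) The strong mixing coefficients $a(j)$ of $\{(X_t,Y_t)\}$ satisfy $a(j)\le b\zeta^j$ for some $\zeta\in(0,1)$.

(A6) Any four $X_t$ with distinct indices have a joint density, bounded uniformly in the indices.

In (A3) we read PY's bound on the conditional density as holding at every conditioning point. Rescaling $K$ changes nothing, so we assume $K\le1$.

The richness of $\mathcal C$ is described by an exponent $\gamma\ge0$. For constants $A_0,r>0$, put $H_\gamma(\epsilon)=A_0\epsilon^{-\gamma}$ if $\gamma>0$, and $H_0(\epsilon)=\log(A_0\epsilon^{-r})$.

$(R_\gamma)$ For each $\epsilon\in(0,1]$ there is a subclass of $\mathcal C$, with at most $\exp H_\gamma(\epsilon)$ members, such that every $C\in\mathcal C$ satisfies $L\subset C\subset U$ and $F(U\setminus L)\le\epsilon$ for two members $L,U$.

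Finally we need two local conditions.

(L) $d_F(\Gamma(s),\Gamma)\le c|s-\lambda|$ for $s$ near $\lambda$.

(V) $\mu_{\mathcal C}(\alpha+t)\le\mu_{\mathcal C}(\alpha)+t/\lambda+ct^2$ for $t$ near $0$.

Condition (L) is PY's Lipschitz condition. Condition (V) is discussed in Remark 3.3(b).

**Theorem 3.1 (Rate for a general bandwidth)**
*Assume* (A1)–(A6), $g\in\mathcal M_{\mathcal C}(\alpha)$, (L), (V), *and* $(R_\gamma)$ *with* $\gamma>0$. *Let* $\delta=\delta_n\to0$ *satisfy*
$$h\lesssim\delta,\qquad N\delta^{3+\gamma}\gtrsim1,\qquad N\delta^{2+4\gamma}\gtrsim\log n.\tag{3.1}$$
*Then* $\mathrm{Leb}(\widehat M\triangle\Gamma)=O_P(\delta)$, *and hence* $d_F(\widehat M,\Gamma)=O_P(\delta)$.

**Theorem 3.2 (The rates of Polonik and Yao)**
*Assume* (A1)–(A6), $g\in\mathcal M_{\mathcal C}(\alpha)$, (L), (V), *and* $(R_\gamma)$ *with* $\gamma\ge0$. *Let*
$$h=c\,n^{-1/(d+\kappa)},\qquad\kappa=\max\{3+\gamma,\ 2(3\gamma+1)\}.\tag{3.2}$$
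*Then, for every* $\eta>0$,
$$d_F(\widehat M,\Gamma)=\begin{cases}o_P\big(n^{-\frac1{d+3}+\eta}\big)&\text{if }\gamma=0,\\[2pt] O_P\big(n^{-\frac1{d+3+\gamma}}\big)&\text{if }0<\gamma<1/5,\\[2pt] O_P\big(n^{-\frac1{d+2(3\gamma+1)}}\big)&\text{if }\gamma\ge1/5.\end{cases}$$

**Remark 3.3** (a) The bandwidth (3.2) is that of PY. For $0<\gamma<1/5$ their bound is $o_P(n^{-1/(d+3+\gamma)+\eta})$, which ours implies. They also assume
$$|\widehat F_n(\widehat M)-\alpha|=o_P(N^{-1/2}),\tag{3.3}$$
which we do not need.

(b) Condition (V) is absent from PY's statement, but without it $\widehat M$ need not even be consistent (Example 1). Their proof applies their Theorem 6.2, which requires $\mu_{\mathcal C}$ to have a Lipschitz derivative. That requirement implies (V). Indeed, (5.1) below gives $\mu_{\mathcal C}(\alpha+t)\ge\mathrm{Leb}(\Gamma)+t/\lambda$, with equality at $t=0$. Hence $\mu_{\mathcal C}'(\alpha)=1/\lambda$, and (V) follows from Taylor's formula.

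(c) For $\gamma\ge1/5$, PY state $o_P$ where we have $O_P$. With the bandwidth (3.2), the $o_P$ assertion is false for every such $\gamma$, even when all level sets belong to $\mathcal C$ and $\mu_{\mathcal C}$ is smooth (Example 2).

(d) For $\gamma>1/5$, a smaller bandwidth improves on PY's rate by a power of $n$. If $\max(3+\gamma,2+4\gamma)<\kappa'<2+6\gamma$, then Theorem 3.1 applies with $\delta=h=n^{-1/(d+\kappa')}$.

## 4 Two examples

The examples justify the corrections in Remark 3.3(b) and (c), and play no part in the proofs. In both, the data are *i.i.d.*, $d=1$, $x=0$, $K=I_{[-1,1]}$, and $h$ is given by (3.2).

In both, $\mathcal C$ is a union of at most countably many families, each increasing in a real parameter. Almost surely the observations enter each family one at a time, and $\widehat M$ is the first feasible member of its family. So $\widehat F_n(\widehat M)-\alpha$ is at most the weight of one observation, which is $O_P(1/N)$. Thus (3.3) holds.

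**Example 1.** Let $X_t$ and $Y_t$ be independent standard normal variables. Let $\alpha=1/4$, with corresponding level set $\Gamma=[-z,z]$. Let $\mathcal C$ consist of the intervals $[-r,r]$ with $0\le r\le z$, the intervals $[0,r]$ with $r\ge0$, and $[0,\infty)$.

Then (A1)–(A6), $g\in\mathcal M_{\mathcal C}(\alpha)$, (L) and $(R_0)$ hold. By the central limit theorem, $P\{\widehat F_n(\Gamma)<\alpha\}\to1/2$. On this event no symmetric interval in $\mathcal C$ is feasible. Hence $\widehat M\subset[0,\infty)$ and $d_F(\widehat M,\Gamma)\ge1/8$.

**Example 2.** Fix $\gamma\ge1/5$, so that $N\gtrsim h^{-16/5}$. Let $f$ be smooth, compactly supported, and constant and positive near $0$. Take $d'=2$, with coordinates $\rho=\|y\|^2/2$ and the polar angle $\theta$, so that $dy=d\rho\,d\theta$.

Choose a subsequence $n_k$ such that $s_k=h_{n_k}$ satisfies $s_{k+1}\le s_k^3$, with $s_1\le1/4$ small. Let $w$ be smooth and supported in $(1/2,1)$, with $\int w=2$. Let $\chi$ be smooth and compactly supported in $(0,\infty)$, with $\chi=1$ on $[1/2,2]$. Define
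$$2\pi g(y|u)=e^{-\rho}+\chi(\rho)\sum_{k\ge1}s_k\,w(u/s_k)\cos(2^k\theta).$$
At most one summand is nonzero for each $u$, and $s_k\le4^{-k}$. For $s_1$ small these are therefore densities with uniformly bounded second derivatives in $y$. At $u=0$ we get the standard normal density.

Let $\mathcal C$ consist of the sets
$$B(r)=\{\rho\le r\},\qquad C_k(r)=\{\rho\le r+s_k\operatorname{sign}\cos(2^k\theta)\},\qquad k\ge1,\ r\in[-\infty,\infty].$$
Take $\alpha=1-e^{-1}$, so that $\Gamma=B(1)$. All level sets lie in $\mathcal C$, the function $\mu_{\mathcal C}(\beta)=-2\pi\log(1-\beta)$ is smooth, and (L) and (V) hold.

Note that $B(r-s_k)\subset C_k(r)\subset B(r+s_k)$. Hence, at accuracy $\epsilon$, discs bracket all but $O(1+\log(1/\epsilon))$ of the families. This gives $(R_0)$, and so $(R_\gamma)$. The inclusions also show that the least feasible volume in the $k$-th family converges to that among discs, so $\widehat M$ exists.

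The function $\cos(2^j\theta)$ is orthogonal to constants, and to $\operatorname{sign}\cos(2^k\theta)$ when $j\ne k$. Therefore $F(B(r)|u)$ does not depend on $u$, and
$$F(C_k(r)|u)=F(C_k(r))+\frac{s_k}{\pi}\,w(u/s_k)\int_{r-s_k}^{r+s_k}\chi .$$
The second derivative in $u$ is bounded uniformly in $k$ and $r$. Thus all the hypotheses hold.

Now let $n=n_k$, so that $h=s_k$. For $|r-1|\le2h$ and large $k$,
$$Q(C_k(r))-Q(B(r+2h^3))=\frac2\pi h^2-e^{-r}(\cosh h-1)+O(h^3)\ge\frac{h^2}4 .$$
The two sets differ by a set of $Q$-measure $O(h)$. By Lemma 6.1, the corresponding difference of $G$ has $L_{22}$-norm $O(h^{2.1})$. So it exceeds $h^2/4$ in absolute value with probability $O(h^{2.2})$. A union bound over $O(h^{-2})$ points shows that, with probability tending to one,
$$Q_n(C_k(r))\ge Q_n(B(r+2h^3))\quad\text{for all }r\in h^3\mathbf Z\text{ with }|r-1|\le2h .$$

On this event, suppose that $\widehat M$ is $B(t)$, or $C_j(t)$ with $j>k$, where $|t-1|\le h$. Let $r$ be the largest grid point strictly below $t$. Then $\widehat M\subset B(r+2h^3)$, so $C_k(r)$ is feasible. Its volume is $2\pi r<2\pi t=\mathrm{Leb}(\widehat M)$, a contradiction.

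Every other member of $\mathcal C$ has its threshold for $\rho$ at distance at least $h$ from $1$, for at least half of the angles. Consequently $P\{d_F(\widehat M,\Gamma)\ge h/6\}\to1$ along $n_k$, and the error is not $o_P(h)$.

## 5 Appendix: Proofs

**Proof of Theorem 3.1:** Write $D(C)=\mathrm{Leb}(C\triangle\Gamma)$, and note that $\mathrm{Leb}(\Gamma)\le\alpha/\lambda$. For a set $C$ of finite volume, define
$$\mathcal E(C)=\int_{C\triangle\Gamma}|g-\lambda|=\alpha-F(C)+\lambda\{\mathrm{Leb}(C)-\mathrm{Leb}(\Gamma)\}.\tag{5.1}$$
For small $s>0$, the set $\{|g-\lambda|<s\}$ has $F$-measure $O(s)$ by (L). Since $g\ge\lambda/2$ there, its volume is also $O(s)$. Outside this set the integrand in (5.1) is at least $s$. So, for some $s_0>0$,
$$D(C)\le cs+\mathcal E(C)/s,\qquad0<s\le s_0.\tag{5.2}$$

By (V), for every $t$ near $0$ there is a set $C_t\in\mathcal C$ with
$$F(C_t)\ge\alpha+t,\qquad\lambda\{\mathrm{Leb}(C_t)-\mathrm{Leb}(\Gamma)\}\le t+ct^2,\tag{5.3}$$
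where $C_0=\Gamma$. Then $\mathcal E(C_t)\le ct^2$. Taking $s=|t|$ in (5.2) gives $D(C_t)\le c_1|t|$ for a constant $c_1$.

Put $\tau=\alpha_n-Q_n(\Gamma)$. Lemma 6.1 with $p=2$, the bias bound (6.1) and (3.1) give
$$\tau=\alpha G(\mathbf R^{d'})-G(\Gamma)-(Q-F)(\Gamma)=O_P(\delta).$$
By Lemma 6.2 there is a random variable $\xi=O_P(1)$, with $\xi\ge1$, such that
$$\big|\{Q_n(C)-\alpha_n\}-\{F(C)-\alpha-\tau\}\big|\le\xi\delta\{\delta+D(C)\}\quad\text{for all }C\in\mathcal C,\tag{5.4}$$
since the left side equals $|(Q_n-F)(C)-(Q_n-F)(\Gamma)|$. We apply (5.4) twice.

First let
$$u=\xi\delta\{\delta+c_1(|\tau|+\delta)\}=O_P(\delta^2),\qquad t=\tau+u=O_P(\delta).$$
With probability tending to one, $\sum_i k_i>0$, $u\le\delta$, $2\xi\delta\le s_0$, and $C_t$ is defined. We work on this event. There $D(C_t)\le c_1(|\tau|+\delta)$, so (5.3) and (5.4) give
$$Q_n(C_t)-\alpha_n\ge t-\tau-u=0 .$$
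By (2.1), $C_t$ is feasible. Hence $\widehat M$ has no larger volume, and
$$\lambda\{\mathrm{Leb}(\widehat M)-\mathrm{Leb}(\Gamma)\}\le\tau+u+ct^2.\tag{5.5}$$

Second, $\widehat M$ is itself feasible, so (5.4) gives
$$\alpha-F(\widehat M)\le-\tau+\xi\delta\{\delta+D(\widehat M)\}.\tag{5.6}$$

When (5.5) and (5.6) are added, $\tau$ cancels:
$$\mathcal E(\widehat M)\le\xi\delta D(\widehat M)+O_P(\delta^2).$$
Now (5.2) with $s=2\xi\delta$ yields
$$D(\widehat M)\le\tfrac12D(\widehat M)+O_P(\delta).$$
As $D(\widehat M)$ is finite by (5.5), it is $O_P(\delta)$. Finally, $d_F(\widehat M,\Gamma)\le bD(\widehat M)$.

q.e.d.

**Proof of Theorem 3.2:** By (3.2), $N\asymp h^{-\kappa}$. If $\gamma>0$, then $\kappa\ge3+\gamma$ and $\kappa>2+4\gamma$. So (3.1) holds with $\delta=h$.

If $\gamma=0$, then $\kappa=3$, and $(R_{\gamma'})$ holds for every $\gamma'\in(0,1/3)$. Condition (3.1) holds for $\gamma'$ with $\delta=h^{3/(3+\gamma')}$. This $\delta$ is $o(hn^\eta)$ when $\gamma'$ is small.

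q.e.d.

## 6 Addendum: Two lemmas

Throughout, (A1)–(A6) hold, $h\to0$, and $n$ is large. Dominated convergence gives $Ek_1\asymp h^d$. Moreover,
$$Q(A)\le b\,\mathrm{Leb}(A)\ \text{ for all measurable }A,\qquad\sup_{C\in\mathcal C}|Q(C)-F(C)|\lesssim h^2.\tag{6.1}$$
The first bound holds because $g(\cdot|u)\le b$. For the second, put $\phi_C(u)=f(u)\{F(C|u)-F(C)\}$, so that
$$Q(C)-F(C)=\frac{h^d}{Ek_1}\int K(v)\phi_C(x+hv)\,dv .$$
Functions in $C_{2,d}(b)$ have uniformly bounded first derivatives. Hence the second derivatives of $\phi_C$ are bounded uniformly in $C$. In the Taylor expansion at $x$, the constant term is zero, the linear term integrates to zero by symmetry, and the remainder contributes $O(h^2)$ by (A4).

We use two classical inequalities.

(i) If $U$ and $V$ are bounded and measurable with respect to the process up to time $t$ and from time $t+j$ on, respectively, then $|\mathrm{Cov}(U,V)|\le4a(j)\|U\|_\infty\|V\|_\infty$ (Ibragimov 1962).

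(ii) If $S$ is a sum of independent centered variables, each bounded by $q$ in absolute value, then $\|S\|_p\le c(\sqrt{p\,\mathrm{Var}\,S}+pq)$ for $p\ge2$, with $c$ universal. This is Bernstein's inequality in integrated form (Boucheron, Lugosi and Massart 2013, Chapter 2).

**Lemma 6.1 (Moments)**
*Uniformly over measurable sets $A,B$ and even integers $p\ge2$,*
$$\|G(A)-G(B)\|_p\lesssim\sqrt{\frac{p\,\{Q(A\triangle B)+h^2\}}N}+\frac{p^2\log n}N .$$

**Proof:** Since $G(A)-G(B)=G(A\setminus B)-G(B\setminus A)$, we may take $B=\emptyset$. Let $Z_t=k_tI_{\{Y_t\in A\}}\in[0,1]$, so that $EZ_t\lesssim h^dQ(A)$.

We first bound the variance. By (A5), choose an integer $\ell\asymp\log(1/h)$ with $\sum_{j>\ell}a(j)\le h^{d+2}$. Put $T=k_1+\dots+k_\ell$. Let $T_3$ be the sum of $k_ik_jk_l$ over ordered triples of distinct indices in $\{1,\dots,\ell\}$. Since $0\le k_i\le1$, we have $T_3\ge T(T-1)(T-2)\ge T$ whenever $T\ge3$. Thus always $T\le3+T_3$, and (A6) gives
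$$\sum_{j=1}^\ell EZ_0Z_j\le E(Z_0T)\le3EZ_0+c\,\ell^3h^{4d}.$$
Note that $\ell^3h^{3d}\lesssim h^2$. Using (i) for the lags beyond $\ell$, we obtain for every $q\ge1$
$$\mathrm{Var}(Z_1+\dots+Z_q)\lesssim q\,h^d\{Q(A)+h^2\}.\tag{6.2}$$

Next, by (A5), choose an integer $q\asymp p\log n$ with $4p\,a(q)\,n^p\le1$. Cut $\{1,\dots,n\}$ into consecutive blocks of length $q$, the last possibly shorter. Let $W_i$ be the sum of $Z_t-EZ_t$ over the $i$-th block. Let $S$ be the sum of the $W_i$ with $i$ odd, and $S^*$ the sum of independent copies of these $W_i$.

Expand $S^p$ into monomials $W_{i_1}\cdots W_{i_p}$. In each, group equal indices and split off one block at a time by (i). The expectation of the monomial then differs from its independent counterpart by at most $4p\,a(q)\prod_r\|W_{i_r}\|_\infty$. Since $\sum_i\|W_i\|_\infty\le n$,
$$ES^p\le E(S^*)^p+4p\,a(q)\,n^p\le E(S^*)^p+1 .$$
As $p$ is even, (ii) and (6.2) give
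$$\|S\|_p\lesssim\sqrt{pN\{Q(A)+h^2\}}+p^2\log n .$$
The same holds for the even blocks. Add the two bounds and divide by $nEk_1\asymp N$.

q.e.d.

**Lemma 6.2 (Weighted bound)**
*Suppose that $\Gamma\in\mathcal C$, that $(R_\gamma)$ holds with $\gamma>0$, and that $\delta\to0$ satisfies* (3.1). *Then*
$$\sup_{C\in\mathcal C}\frac{|(Q_n-F)(C)-(Q_n-F)(\Gamma)|}{\delta+\mathrm{Leb}(C\triangle\Gamma)}=O_P(\delta).$$

**Proof:** By (6.1) and $h\lesssim\delta$, we may replace $Q_n-F$ by $G$. We shall use the elementary bound, valid for at most $e^p$ random variables $V_i$,
$$E\max_i|V_i|\le\Big(\sum_iE|V_i|^p\Big)^{1/p}\le e\max_i\|V_i\|_p.\tag{6.3}$$

Let $\epsilon_j=2^{-j}\delta$ for $0\le j\le J$, where $\delta^2/2<\epsilon_J\le\delta^2$. For each $C\in\mathcal C$, choose brackets $L_j\subset C\subset U_j$ from $(R_\gamma)$ at accuracy $\epsilon_j$. These sets belong to $\mathcal C$, and $h^2\lesssim\epsilon_j$. So (6.1) gives
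$$Q(U_j\setminus L_j)\lesssim\epsilon_j,\qquad\text{and hence}\qquad Q(L_j\triangle L_{j-1})\lesssim\epsilon_j\quad(j\ge1).$$
Since $Q_n$ and $Q$ are positive measures, $|G(C\setminus L_J)|\le|G(U_J\setminus L_J)|+Q(U_J\setminus L_J)$. Therefore
$$|G(C)-G(\Gamma)|\le|G(L_0)-G(\Gamma)|+R(C)+c\delta^2,\tag{6.4}$$
where
$$R(C)=\sum_{j=1}^J|G(L_j)-G(L_{j-1})|+|G(U_J)-G(L_J)| .$$

Choose even integers $p_j\asymp\epsilon_j^{-\gamma}$ with $p_j\ge2A_0\epsilon_j^{-\gamma}$. As $C$ varies, there are at most $e^{p_j}$ pairs $(L_j,L_{j-1})$ and at most $e^{p_J}$ pairs $(U_J,L_J)$. Lemma 6.1 and (6.3) give
$$E\sup_CR(C)\lesssim\sum_{j=0}^J\sqrt{\frac{\epsilon_j^{1-\gamma}}N}+\sum_{j=0}^J\frac{\epsilon_j^{-2\gamma}\log n}N .$$
Both sums are $O(\delta^2)$ by (3.1). The second is of order $\delta^{-4\gamma}\log n/N$. For $\gamma<1$, the first is of order $\sqrt{\delta^{1-\gamma}/N}$. For $\gamma\ge1$, it is at most of order $J\sqrt{\delta^{2-2\gamma}/N}\lesssim\delta^{2+\gamma}\log(1/\delta)$. Thus $\sup_CR(C)=O_P(\delta^2)$.

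It remains to treat the first term in (6.4). Put $v(L)=\delta+Q(L\triangle\Gamma)$. By Lemma 6.1 and (3.1),
$$\|G(L)-G(\Gamma)\|_{p_0}\lesssim\sqrt{\delta^3v(L)}+\delta^2\lesssim\delta\,v(L).$$
There are at most $e^{p_0}$ sets $L_0$, so (6.3) gives
$$\max_{L_0}\frac{|G(L_0)-G(\Gamma)|}{v(L_0)}=O_P(\delta).$$
Finally, by (6.1),
$$v(L_0)\le\delta+Q(C\setminus L_0)+Q(C\triangle\Gamma)\lesssim\delta+\mathrm{Leb}(C\triangle\Gamma).$$
Substitution in (6.4) completes the proof.

q.e.d.
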